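\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Second Order Optimal Random Sample Sizes]{Second Order Optimal Random Sample Sizes under Quadratic Loss for the Laplace Median and for Models with Rough Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62L12, 62F12, 62C20, 62G30.}
\keywords{Sample median; random sample size; second order efficiency; deficiency; sequential estimation; Laplace distribution.}

\begin{abstract}
We ask how much can be gained by making the sample size random while keeping its mean equal to $n$. The models are $d$-parameter families whose score has mean square H\"older exponent $H\in(0,1)$, subject to moment and regularity conditions and to the existence of a suitable pilot estimator. A corner of the density gives $H=1/2$. For quadratic loss in the Fisher metric, averaged over a smooth prior, the smallest risk exceeds the Cram\'er--Rao value by an explicit term of relative order $n^{-H}$. Sample sizes independent of the data do not reduce this term. Optimal stopping removes exactly the fraction $H/d$ of it, and two stages suffice. In the Laplace location model with known scale the expansions hold for the minimax risk. There, in units of $\sqrt{n/\pi}$ observations, Fisher's loss for the sample median is $2\sqrt2$ and the least loss with fixed sample size is $2$. We show that the optimally stopped median loses $2\sqrt2-1$ and the best sequential procedure loses $1$.
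\end{abstract}

\maketitle

\section{Introduction}

The number of observations behind an estimate is often random. Sometimes this is imposed from outside, as when data are gathered during a fixed period. Sometimes it is chosen, as when a first batch of data decides how many more are taken. In both cases one wants to compare the result with what a fixed sample of the same mean size would give.

Let $X_1,X_2,\ldots$ be independent and identically distributed observations whose law depends on an unknown parameter $\theta$. A \emph{procedure} is a pair $(N,T)$, where $N\ge1$ is an almost surely finite stopping time and $T$ is an estimator based on $X_1,\ldots,X_N$. Both may use an auxiliary randomization. We call $N$ \emph{independent} if it is a function of the randomization alone; this includes fixed sample sizes. The median of $X_1,\ldots,X_k$ is denoted by $M_k$, with the usual midpoint convention for even $k$.

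Sample quantiles with independent random sample size go back to \citet{Gn89}. \citet{CUB22} obtained second order expansions for the distribution of $M_N$ with negative binomial and Pareto type sample sizes, starting from the expansion of \citet{Bu97} for $M_n$. If the symmetric parent density has a corner at its center, these expansions contain a term of order $n^{-1/2}$ which does not cancel in two-sided probabilities. Risks and deficiencies, in the sense of \citet{HL70}, of estimators with independent sample sizes are studied in \citet{Be20}. Two questions arise. How much of the term of order $n^{-1/2}$ is unavoidable? Can the randomness of the sample size be used to remove a part of it?

For smooth one-parameter models the corresponding theory is classical. The maximum likelihood estimator loses the information of a bounded number of observations, and this loss is minimal, see \citet{Ra61} and \citet{Ef75}. The loss can be recovered by stopping according to the observed information, see \citet{AT89} and, for the stopping rule, \citet{Gr83}.

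With a corner the loss is unbounded. \citet{Fi25,Fi34} found that the median of a Laplace sample loses about $2\sqrt{2n/\pi}$ observations, although it is the maximum likelihood estimator. Better estimators and bounds in this model are discussed in \citet{SN89} and \citet{AT90,AT95}. Second order properties of estimators in non-smooth models were investigated by \citet{Bu82}. These works concern fixed sample sizes, and we claim no priority for the fixed-size constants in one-dimensional location families. To our knowledge the second order optimum over all stopping rules has not been found before for the models considered here, not even for the Laplace density.

Our answer is simplest for the density $e^{-|x-\theta|}/2$. Under the constraint $\sup_\theta\E_\theta N\le n$, the minimax mean squared error is
\begin{equation}\label{lap}
\frac1n\Big(1+\frac{c+o(1)}{\sqrt{\pi n}}\Big),
\end{equation}
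which means a loss of $c\sqrt{n/\pi}$ observations. The constant depends on the class of procedures:
\begin{itemize}
\item $c=2\sqrt2$ for the median $M_N$ with independent $N$,
\item $c=2$ for arbitrary estimators with independent $N$,
\item $c=2\sqrt2-1$ for the median $M_N$ with an arbitrary stopping time,
\item $c=1$ for arbitrary procedures.
\end{itemize}
Since $2\sqrt2-1<2$, for large $n$ the ordinary median with a suitable random sample size has smaller maximal risk than every estimator based on $n$ observations.

In the present paper we show that these constants are instances of a general law. Let $\Theta\subset\R^d$ be an open ball, and let $f_\theta=e^{\ell_\theta}$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure. To avoid boundary effects we suppose that $\ell_\theta(x)$ is defined for all $\theta\in\R^d$; outside $\Theta$ it need not be a log-density. We suppose that it is continuous in $\theta$ and has a jointly measurable weak gradient $\psi_\theta(x)$. Put $I(\theta)=\E_\theta\psi_\theta\psi_\theta^\top$.

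\medskip\noindent
{\bf Assumption A:} {\it There are $0<H<H'\le1$, $p>2$ with $1+p(H-1/2)>0$, and $C<\infty$ such that for all $\theta,\theta'\in\Theta$ and $h,h'\in\R^d$:
\begin{enumerate}
\item[(A1)] $\E_\theta\psi_\theta=0$, \ $\E_\theta|\psi_\theta|^p\le C$, \ $I(\theta)\ge C^{-1}\Id$, \ $|I(\theta)-I(\theta')|\le C|\theta-\theta'|^{H'}$;
\item[(A2)] $|\E_\theta\psi_{\theta+h}+I(\theta)h|\le C|h|^{1+H'}$ \ and \ $|\E_\theta\psi_{\theta+h}\psi_\theta^\top-I(\theta)|\le C|h|^{H'}$;
\item[(A3)] $\E_\theta|\psi_{\theta+h}-\psi_{\theta+h'}|^j\le C|h-h'|^{1+j(H-1/2)}$ \ for $j=2$ and $j=p$;
\item[(A4)] for some matrix function $\Gamma_\theta\not\equiv0$, as $t\downarrow0$,
$$t^{-2H}\,\E_\theta(\psi_{\theta+th}-\psi_{\theta+th'})(\psi_{\theta+th}-\psi_{\theta+th'})^\top\to\Gamma_\theta(h-h').$$
\end{enumerate}}

\noindent
{\bf Assumption B:} {\it There are estimators $\tilde\theta_k=\tilde\theta_k(X_1,\ldots,X_k)$ such that, for every $j\ge1$, $\sup_{\theta\in\Theta}\E_\theta|\tilde\theta_k-\theta|^j=O(k^{-j/2})$.}

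\medskip
Condition (A4) says that the score has roughness $H$, and (A2) says that its averages are smoother. In Section~\ref{s6} both assumptions are verified for location and regression models whose error density has corners or is proportional to $\exp(-|x|^{H+1/2})$.

Let $Z,Z'$ be independent standard normal vectors in $\R^d$ with density $\varphi$. Fix a prior density $q$ such that $\sqrt q$ is continuously differentiable with compact support in $\Theta$. The symbols $\PP$ and $\E$ without index refer to the joint law in which $\theta$ has density $q$. Define the positive constants
\begin{equation}\label{kappa}
\kappa(\theta)=2^{H-1}\!\int\tr\big[I(\theta)^{-1}\Gamma_\theta(I(\theta)^{-1/2}z)\big]\varphi(z)\,dz,\qquad
\bar\kappa=\int\kappa(\theta)q(\theta)\,d\theta .
\end{equation}
For a procedure with $\E N\le n$, the risk and its normalized excess over the Cram\'er--Rao value $d/n$ are
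$$R(N,T)=\E\,(T-\theta)^\top I(\theta)(T-\theta),\qquad \D_n(N,T)=n^H\big(nR(N,T)-d\big).$$
Our main result is that, under Assumptions A and B,
\begin{equation}\label{main}
\inf_{\substack{\E N\le n\\ N\ \rm independent}}\D_n(N,T)\to\bar\kappa,\qquad\qquad
\inf_{\E N\le n}\D_n(N,T)\to\Big(1-\frac Hd\Big)\bar\kappa .
\end{equation}
So the fraction recovered by optimal stopping depends on the model only through $H$ and $d$. If $p>d/H$, then for maximum likelihood estimators both lower bounds increase by $(2^{1-H}-1)\bar\kappa$. The formal substitution $H=d=1$ agrees with the smooth theory, which our theorems do not cover. We treat quadratic loss only. The lower bounds imply minimax lower bounds in all these models, but we prove minimax attainment only for the location and regression models of Sections \ref{s6} and \ref{s7}.

Section~\ref{s2} contains expansions for the score. In Section~\ref{s3} we express the excess risk through the score and prove the lower bounds in \eqref{main}. Section~\ref{s4} gives a two-stage procedure which attains the second of them, and a fixed-size estimator which attains the first. Maximum likelihood is treated in Section~\ref{s5}, regression in Section~\ref{s6} and the sample median in Section~\ref{s7}.

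\section{Expansions for the Score}\label{s2}

Assumption A is in force in Sections \ref{s2}--\ref{s5}. The symbols $O_P$, $o_P$ and the $L^j$-norms $\|\cdot\|_j$ refer to $\PP$. Put
$$\eps=n^{-H/2},\qquad I=I(\theta),\qquad \theta_u=\theta+(nI)^{-1/2}u,\qquad S_k(\vartheta)=\sum\nolimits_{i\le k}\psi_\vartheta(X_i),$$
$$\xi_k=(nI)^{-1/2}S_k(\theta),\qquad
\nu_k(u)=\eps^{-1}(nI)^{-1/2}\big(S_k(\theta_u)-S_k(\theta)-k\,\E_\theta\psi_{\theta_u}\big).$$
Then $\nu_k(0)=0$, and (A2) gives
\begin{equation}\label{exp}
(nI)^{-1/2}S_k(\theta_u)=\xi_k-\frac kn\,u+\eps\,\nu_k(u)+\frac kn\,\rho(u),\qquad|\rho(u)|\le Cn^{-H'/2}|u|^{1+H'}.
\end{equation}
Note that $n^{-1/2}\le n^{-H'/2}=o(\eps)$.

Given $\theta$, both $\xi_k$ and $\nu_k(u)$ are sums of independent centered vectors. By (A3), the summands of $\nu_n(u)-\nu_n(v)$ have total variance at most $C|u-v|^{2H}$ and total $p$th moment at most
\begin{equation}\label{lyap}
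Cn^{1/2-p/4}|u-v|^{1+p(H-1/2)}.
\end{equation}
For fixed $L$ and $0<\eta\le1$, the inequalities of Rosenthal and Doob yield
\begin{align}
\Big\|\max_{k\le Ln}|\nu_k(u)-\nu_k(v)|\Big\|_p&\le C_L(|u-v|+n^{-1/2})^H,&
\Big\|\max_{k\le Ln}|\xi_k|\Big\|_p&\le C_L,\label{mom}\\
\Big\|\max_{|k-n|\le\eta n}|\nu_k(u)-\nu_n(u)|\Big\|_2&\le C\sqrt\eta\,|u|^H,&
\Big\|\max_{|k-n|\le\eta n}|\xi_k-\xi_n|\Big\|_2&\le C\sqrt\eta.\label{time}
\end{align}
Let $r=1+p/2\in(2,p)$ and $\|\nu\|_*^r=\int|\nu(u)|^r(1+|u|)^{-r-d-1}du$. Interpolating between \eqref{mom} and \eqref{time}, we get for some $c>0$
\begin{equation}\label{star}
\E\max_{k\le Ln}\|\nu_k\|_*^r\le C_L,\qquad \E\max_{|k-n|\le\eta n}\|\nu_k-\nu_n\|_*^r\le C\eta^c .
\end{equation}
For each $c>0$, H\"older's inequality gives a constant $C$ with
\begin{equation}\label{ker}
\int|\nu(s+z)|^je^{-c|z|^2}dz\le C(1+|s|)^C\|\nu\|_*^j,\qquad j=1,2,\quad s\in\R^d .
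\end{equation}

We call a sequence of random vectors \emph{tame} if each of its moments is $O(1)$ as $n\to\infty$. We shall use the following fact:
\begin{equation}\label{tame}
\text{if $Y_n\to Z$ in law, then $\min(|Y_n|,K_n)$ is tame for some $K_n\to\infty$.}
\end{equation}
Indeed, if $\delta_n\downarrow0$ bounds the Kolmogorov distance between $|Y_n|$ and $|Z|$, then the $j$th moment is at most $\E|Z|^j+\delta_nK_n^j$, and one can take $K_n=\log(1/\delta_n)$.

We now project $\nu_n(s+z)$, in $L^2(\varphi)$, on the constant vectors and on the scalar multiples of $z$:
$$\alpha(s)=\int\nu_n(s+z)\varphi(z)\,dz,\qquad \beta(s)=\frac1d\int z\cdot\nu_n(s+z)\varphi(z)\,dz,$$
$$Q(s)=\int|\nu_n(s+z)-\alpha(s)-\beta(s)z|^2\varphi(z)\,dz .$$

\begin{proposition}\label{p21}
Let $Z_n$ be tame and $Z_n-\xi_n=o_P(1)$. Then $\alpha(Z_n)$, $\beta(Z_n)$ and $Q(Z_n)^{1/2}$ are bounded in $L^j$ for some $j>2$, and
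$$\E\beta(Z_n)\to0,\qquad d\,\E\beta(Z_n)^2\to\frac Hd\,\bar\kappa,\qquad \E|\alpha(Z_n)|^2\to\bar\kappa,$$
$$\E Q(Z_n)\to\Big(1-\frac Hd\Big)\bar\kappa,\qquad \E|\alpha(Z_n)-\beta(Z_n)Z_n|^2\to\Big(1-\frac Hd\Big)\bar\kappa .$$
\end{proposition}

\noindent
{\bf Remark:} It will turn out that $\alpha$ is the part of the noise which the choice of the estimator can remove, $\beta$ is the part which the choice of the sample size can remove, and $Q$ is what remains.

\begin{proof}[Proof of Proposition \ref{p21}]
The moment bounds follow from \eqref{star} and \eqref{ker}.

\emph{Step 1: the center $Z_n$ can be treated as independent of $\nu_n$.} Let $F(s)$ be a finite sum of terms, each of which is a polynomial in $s$ multiplied either by $\int|\nu_n(s+z)|^2\varphi(z)dz$ or by a product of one or two integrals $\int g(z)\cdot\nu_n(s+z)dz$. The kernels $g$ are assumed to be almost everywhere continuous and $O(e^{-c|z|^2})$. We claim that
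\begin{equation}\label{dec}
\E F(Z_n)-\int\E F(s)\,\varphi(s)\,ds\to0 .
\end{equation}
By \eqref{star} and \eqref{ker}, $F(Z_n)$ is uniformly integrable, so we may multiply $F$ by a continuous function of $s$ with compact support. The product is equicontinuous in $s$ as long as $\|\nu_n\|_*$ stays bounded. Hence we may replace $Z_n$ by $\xi_n$.

Fix $\theta,u,v$. The vector $(\xi_n,\nu_n(u),\nu_n(v))$ has bounded covariance and satisfies Lyapunov's condition, by (A1) and \eqref{lyap}. By (A2), the covariance of $\xi_n$ with $\nu_n(u)$ is $O(n^{-H'/2}/\eps)=o(1)$. So in every limit law the first component is standard normal and independent of the others. Together with \eqref{mom} this gives, for bounded and almost everywhere continuous $g$,
$$\E_\theta\,g(\xi_n)\nu_n(u)\nu_n(v)^\top-\E g(Z)\;\E_\theta\,\nu_n(u)\nu_n(v)^\top\to0,\qquad \E_\theta\,g(\xi_n)\nu_n(u)\to0 .$$
Integration over $u,v,\theta$ by dominated convergence proves \eqref{dec}. In particular $\E\beta(Z_n)\to0$.

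\emph{Step 2: limits at a fixed center.} Fix $\theta$, put $\kappa=\kappa(\theta)$ and write $\mathsf E$ for $\lim_n\E_\theta$. All passages to the limit under integrals below are justified by $\E_\theta|\nu_n(u)|^2\le C|u|^{2H}$. Let $G(u)=I^{-1/2}\Gamma_\theta(I^{-1/2}u)I^{-1/2}$ and $\gamma=\tr G$. Since $\E_\theta\psi_{\theta_u}=o(\eps)$, condition (A4) and polarization give
\begin{equation}\label{pol}
\mathsf E\big[\nu_n(u)\nu_n(v)^\top+\nu_n(v)\nu_n(u)^\top\big]=G(u)+G(v)-G(u-v).
\end{equation}
The function $\gamma$ is even and homogeneous of degree $2H$. Therefore $\E\gamma(Z)=2^{1-H}\kappa$ and $\E(|Z|^2-d)\gamma(Z)=2H\,\E\gamma(Z)$. Passing to the independent vectors $(Z\pm Z')/\sqrt2$, we obtain
\begin{equation}\label{gauss}
\begin{gathered}
\E\gamma(Z\pm Z')=2\kappa,\qquad \E\,(Z\cdot Z')\,\gamma(Z\pm Z')=\pm2H\kappa,\\
\E(|Z'|^2-d)\gamma(Z+Z')=2H\kappa .
\end{gathered}
\end{equation}
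Let $B(s)=\nabla\alpha(s)=\int z\,\nu_n(s+z)^\top\varphi(z)dz$, so that $\beta=d^{-1}\tr B$, and let $|B|$ be its Hilbert--Schmidt norm. The trace of \eqref{pol} and \eqref{gauss} show that for every $s$
\begin{equation}\label{fix}
\mathsf E\big[Q(s)+d\beta(s)^2\big]=\kappa,\qquad \mathsf E|\alpha(s)|^2=\E\gamma(s+Z)-\kappa,\qquad \mathsf E|B(s)|^2=H\kappa .
\end{equation}

The field $\nu_n$ is curl-free in the sense of distributions, because $\psi$ is a gradient. Hence $B$ is symmetric and $\tr B^2=|B|^2$. By \eqref{pol},
$$\mathsf E\big[(\tr B(s))^2+\tr B(s)^2\big]=-\E\,Z^\top G(Z-Z')Z' .$$
So $c_0=\mathsf E[(\tr B(s))^2-\tr B(s)^2]$ exists and does not depend on $s$. On the other hand,
$$(\tr B)^2-\tr B^2=\dv\big(\alpha\tr B-B\alpha\big).$$
Integrate this over the ball of radius $t\ge1$. The divergence theorem and \eqref{fix} give $|c_0|\,t^d\le Ct^{d-1+H}$. Since $H<1$, it follows that $c_0=0$. Thus
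\begin{equation}\label{beta}
d\,\mathsf E\beta(s)^2=H\kappa/d,\qquad \mathsf EQ(s)=(1-H/d)\kappa .
\end{equation}

\emph{Step 3: averaging over the center.} By \eqref{gauss} and \eqref{fix},
$$\int\mathsf E|\alpha|^2\varphi\,ds=\kappa,\qquad\int(|s|^2-d)\,\mathsf E|\alpha|^2\varphi\,ds=2H\kappa.$$
As $\alpha$ is curl-free, $\nabla\beta=d^{-1}\Delta\alpha$, and therefore
$$\dv(\beta\alpha)=d\beta^2+\frac1d\Big(\frac12\Delta|\alpha|^2-|B|^2\Big).$$
Gaussian integration by parts now gives
$$\mathsf E\int\beta\,(s\cdot\alpha)\,\varphi\,ds=\mathsf E\int\dv(\beta\alpha)\,\varphi\,ds=\frac{H\kappa}d+\frac1d(H\kappa-H\kappa)=\frac{H\kappa}d .$$
Hence $\mathsf E\int|\alpha-\beta s|^2\varphi\,ds=\kappa-2H\kappa/d+H\kappa/d$. It remains to integrate over $\theta$ and to apply \eqref{dec}.
\end{proof}

\section{Transfer Proposition from Risk to Score and Lower Bounds}\label{s3}

With a procedure $(N,T)$ we associate $U=(nI)^{1/2}(T-\theta)$ and
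\begin{equation}\label{ab}
a=\frac{U-\xi_N}{\eps},\qquad b=\frac{N-n}{n\eps}.
\end{equation}

\begin{proposition}\label{p31}
If $\E N<\infty$ and $R(N,T)<\infty$, then
$$\big|\,\D_n(N,T)-d\,n^H(1-\E N/n)-\E|a|^2\,\big|\le Cn^{-(1-H)/2}\|a\|_2,$$
where $C$ depends neither on $n$ nor on the procedure.
\end{proposition}

\noindent
{\bf Remark:} This is the argument behind the inequalities of \citet{Wo47} and of van Trees, see \citet{GL95}, with the remainder of the Cauchy--Schwarz inequality retained. It reduces a second order problem for $T$ to a first order problem for $a$.

\begin{proof}[Proof of Proposition \ref{p31}]
Let $\zeta=(nI)^{-1/2}\nabla q(\theta)/q(\theta)$, so that $\|\zeta\|_2\le Cn^{-1/2}$. Wald's identities give $\E|\xi_N|^2=d\,\E N/n$ and $\E\,\xi_N\cdot\zeta=0$. On the set $\{N=k\}$ fix the observations and the randomization, and integrate by parts:
$$\int(T-\theta)\cdot\nabla_\theta\Big(q(\theta)\prod_{i\le k}f_\theta(x_i)\Big)d\theta=d\int q(\theta)\prod_{i\le k}f_\theta(x_i)\,d\theta .$$
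Integration over this set and summation over $k$ give $\E\,U\cdot(\xi_N+\zeta)=d$. Fubini's theorem applies because $U,\xi_N,\zeta\in L^2$. Hence
$$\eps^2\E|a|^2=\E|U|^2-2d+2\,\E\,U\cdot\zeta+d\,\E N/n .$$
Here $\E|U|^2=nR(N,T)$ and $\E\,U\cdot\zeta=\eps\,\E\,a\cdot\zeta$, and the statement follows.
\end{proof}

\begin{theorem}\label{t32}
Let Assumption A be satisfied. For every sequence of procedures with $\E N\le n$,
$$\liminf_{n\to\infty}\D_n(N,T)\ge(1-H/d)\,\bar\kappa .$$
If the sample sizes are independent, then $\liminf_{n\to\infty}\D_n(N,T)\ge\bar\kappa$.
\end{theorem}

\noindent
{\bf Remark:} No unbiasedness or equivariance is required of $T$, and nothing is required of the stopping rule apart from the bound on its mean.

\begin{proof}[Proof of Theorem \ref{t32}]
We may pass to a subsequence on which $\D_n$ is bounded above and tends to its lower limit. By Proposition~\ref{p31}, $\|a\|_2$ is then bounded and $\D_n\ge\E|a|^2-o(1)$. Markov's inequality gives $N/n=O_P(1)$. So $\xi_N$ and $\|\nu_N\|_*$ are $O_P(1)$, and $U=\xi_N+o_P(1)$.

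\emph{Step 1: change of measure.} For $\vartheta\in\Theta$ let
$$a(\vartheta)=\eps^{-1}\big[(nI(\vartheta))^{1/2}(T-\vartheta)-(nI(\vartheta))^{-1/2}S_N(\vartheta)\big],$$
so that $a=a(\theta)$. By \eqref{exp} and the H\"older continuity of $I$, uniformly for bounded $u$,
\begin{equation}\label{au}
a(\theta_u)=a+bu-\nu_N(u)+o_P(1)\,(1+|\nu_N(u)|).
\end{equation}
Let $w(\vartheta,\cdot)$ be the normal density with mean $T$ and covariance $(nI(\vartheta))^{-1}$. Then
$$\E|a|^2\ge\int q(\vartheta)\,\E_\vartheta\Big[|a(\vartheta)|^2\int_{\{q>0\}}w(\vartheta,\theta)\,d\theta\Big]d\vartheta .$$
Interchange the integrals, pass from $\PP_\vartheta$ to $\PP_\theta$ by the stopped likelihood ratio, and substitute $\vartheta=\theta_u$. This gives
\begin{equation}\label{Y}
\E|a|^2\ge\E Y_n,\qquad Y_n=\int\Lambda(u)\,|a(\theta_u)|^2du,
\end{equation}
where the integrand is zero if $q(\theta_u)=0$, and otherwise
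$$\Lambda(u)=\frac{q(\theta_u)}{q(\theta)}\;\frac{w(\theta_u,\theta)}{\det(nI)^{1/2}}\;\prod_{i\le N}\frac{f_{\theta_u}(X_i)}{f_\theta(X_i)} .$$
The first factor tends to $1$, and the second equals $\varphi(\xi_N)+o_P(1)$. For almost every $u$, the logarithm of the third is almost surely $\int_0^1u\cdot(nI)^{-1/2}S_N(\theta_{tu})\,dt$. So \eqref{exp} and \eqref{mom} imply that for almost every $u$
\begin{equation}\label{Lam}
\Lambda(u)=\varphi(\xi_N)\exp\Big(u\cdot\xi_N-\frac N{2n}|u|^2\Big)+o_P(1).
\end{equation}
By Fubini's theorem the remainder also tends to zero in measure on bounded sets of $u$, in probability.

\emph{Step 2: $b=O_P(1)$.} Consider the shell $1\le|u|\le2$. With probability as close to one as we wish, the following holds for large $n$. The function $\Lambda$ exceeds a positive constant on at least half of the shell, by \eqref{Lam}, while $Y_n$ and the integral of $|\nu_N|^2$ over the shell are below a constant. Then the shell contains a point $u$ at which $|a(\theta_u)|$ and $|\nu_N(u)|$ are both below a constant. Now \eqref{au} bounds $|b|$.

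\emph{Step 3: projection.} By Step 2, $N/n\to1$ in probability. So $\xi_N-\xi_n$ and $\|\nu_N-\nu_n\|_*$ are $o_P(1)$, by \eqref{time} and \eqref{star}. Using \eqref{tame}, choose a tame $Z_n=\xi_n+o_P(1)$. Then \eqref{Lam} becomes $\Lambda(u)=\varphi(u-Z_n)+o_P(1)$.

On a fixed ball the function $(\varphi(u-Z_n)-\Lambda(u))_+$ is bounded and tends to zero in measure, and the integral of $|a(\theta_u)|^r$ is $O_P(1)$. Since $r>2$, H\"older's inequality allows us to replace $\Lambda(u)$ by $\varphi(u-Z_n)$ on this ball when bounding $Y_n$ from below. Outside a large ball the integral of $\varphi(u-Z_n)|a+bu-\nu_n(u)|^2$ is small in probability, uniformly in $n$, by \eqref{ker}. Therefore
\begin{align}
Y_n&\ge\int|a+b(Z_n+z)-\nu_n(Z_n+z)|^2\varphi(z)\,dz-o_P(1)\notag\\
&=Q(Z_n)+d\big(b-\beta(Z_n)\big)^2+|a+bZ_n-\alpha(Z_n)|^2-o_P(1).\label{pyth}
\end{align}
As $Y_n\ge0$ and $Q(Z_n)$ is uniformly integrable, \eqref{Y} and Proposition~\ref{p21} give the first statement. If $N=n$, then $b=0$, and keeping the second term of \eqref{pyth} gives the bound $\bar\kappa$.

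\emph{Step 4: independent sample sizes.} Let $R_k$ be the infimum of the risks with fixed size $k$, and let $0<c<\bar\kappa$. We have shown that $R_k\ge g(k):=(d+ck^{-H})/k$ for $k\ge k_0$. For $k<k_0$ we have $R_k\ge R_{k_0}>0$. The tangent $g_n$ to the convex function $g$ at $n$ is decreasing and satisfies $g_n\le g$ and $g_n(0)=O(1/n)$. Hence $R_k\ge g_n(k)$ for all $k$, once $n$ is large. Conditioning on $N$ gives $R(N,T)\ge\E g_n(N)\ge g(n)$. Let $c\uparrow\bar\kappa$.
\end{proof}

\section{Two-Stage Sample Size Attaining the Lower Bound}\label{s4}

For $\vartheta\in\R^d$ let $\hat I$ be the value of $I(\cdot)$, extended by continuity, at the point of $\overline\Theta$ nearest to $\vartheta$. Define
\begin{align*}
\mathsf T_k(\vartheta)&=\vartheta+(n\hat I)^{-1}\int S_k\big(\vartheta+(n\hat I)^{-1/2}z\big)\varphi(z)\,dz,\\
\mathsf J_k(\vartheta)&=-\frac nd\int z\cdot(n\hat I)^{-1/2}S_k\big(\vartheta+(n\hat I)^{-1/2}z\big)\varphi(z)\,dz .
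\end{align*}
The first is a Newton step with smoothed score. The second is a smoothed observed information, measured in numbers of observations.

Let $\eta=1/\log n$ and $m=\lceil(1-\eta)n\rceil$. An estimator $\hat\theta$ based on $X_1,\ldots,X_m$ is called an \emph{efficient start} if $Z_n=(nI)^{1/2}(\hat\theta-\theta)$ is tame and $Z_n-\xi_n=o_P(1)$. Given such a start, let $D$ be $m-\mathsf J_m(\hat\theta)$ clipped to $[-\eta n/3,\eta n/3]$. With an independent variable $\upsilon$, uniform on $(0,1)$, put
\begin{equation}\label{N}
N^*=\lfloor n+D-\E D+\upsilon\rfloor .
\end{equation}
Then $\E N^*=n$. For large $n$ we have $m\le N^*\le(1+\eta)n$, so that $N^*$ is a two-stage stopping time.

\begin{theorem}\label{t41}
Let Assumptions A and B be satisfied. Then an efficient start exists, and for every efficient start
$$\D_n\big(N^*,\mathsf T_{N^*}(\hat\theta)\big)\to(1-H/d)\,\bar\kappa,\qquad \D_n\big(n,\mathsf T_n(\hat\theta)\big)\to\bar\kappa .$$
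Together with Theorem~\ref{t32} this proves \eqref{main}.
\end{theorem}

\noindent
{\bf Remarks: 1.} Up to clipping and centering, the rule takes $n-\mathsf J_m(\hat\theta)$ further observations. It adapts the observed information rule of \citet{Gr83} and \citet{AT89} to likelihoods without a usable second derivative. That smoothing can improve sample quantiles at second order is also known, see \citet{Fa84}.

{\bf 2.} By \eqref{pyth}, every procedure with $\E N\le n$ which attains the limit $(1-H/d)\bar\kappa$ satisfies $b=\beta(Z_n)+o_P(1)$. So the optimal sample size fluctuates on the scale $n^{1-H/2}$ and is unique on that scale.

\begin{proof}[Proof of Theorem \ref{t41}]
Write $o_*(1)$ for terms which tend to zero in $L^j$ for some $j>2$. They keep this property when multiplied by a tame variable.

Let $\vartheta$ be any random point for which $Z_n=(nI)^{1/2}(\vartheta-\theta)$ is tame, and let $k$ be any random index with $|k-n|\le\eta n$. The matrix $A=I^{1/2}\hat I^{-1/2}$ and its inverse are bounded, $|A-\Id|\le Cn^{-H'/2}|Z_n|^{H'}$, and
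$$\vartheta+(n\hat I)^{-1/2}z=\theta_{Z_n+Az}.$$
Insert \eqref{exp} into the definitions of $\mathsf T_k$ and $\mathsf J_k$. In the terms without $\nu_k$, dropping $\rho$ and replacing $A$ by $\Id$ costs $o_*(\eps)$. In the terms with $\nu_k$, substitute $y=Az$. The resulting kernels differ from those for $A=\Id$ by at most $C|A-\Id|e^{-c|y|^2}$. By \eqref{star} and \eqref{ker} we may therefore replace $A$ by $\Id$, and $\nu_k$ by $\nu_n$, at the same cost. We obtain
\begin{align}
(nI)^{1/2}\big(\mathsf T_k(\vartheta)-\theta\big)&=\xi_k+(1-k/n)Z_n+\eps\,\alpha(Z_n)+o_*(\eps),\label{T}\\
\mathsf J_k(\vartheta)/n&=k/n-\eps\,\beta(Z_n)+o_*(\eps).\label{J}
\end{align}

Apply \eqref{T} first to $\vartheta=\tilde\theta_m$, whose normalized error $\tilde Z_n$ is tame by Assumption~B. It shows that $\theta^\circ=\mathsf T_m(\tilde\theta_m)$ has normalized error $Z_n^\circ=\xi_n+o_P(1)$. Take $K_n$ from \eqref{tame} for $Z_n^\circ$. Put $\hat\theta=\theta^\circ$ if $\sqrt n\,|\theta^\circ-\tilde\theta_m|\le K_n$, and $\hat\theta=\tilde\theta_m$ otherwise. The first case has probability tending to one, and the normalized error of $\hat\theta$ is at most $2|\tilde Z_n|+C\min(|Z_n^\circ|,K_n)$. So $\hat\theta$ is an efficient start.

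Now let $\vartheta=\hat\theta$ be any efficient start. Since $\eta/\eps\to\infty$ and $\beta(Z_n)$ is bounded in some $L^j$ with $j>2$, formula \eqref{J} gives $D/(n\eps)=\beta(Z_n)+o_*(1)$. Proposition~\ref{p21} then gives $\E D=o(n\eps)$. Hence for $N=N^*$
\begin{equation}\label{bstar}
b=\beta(Z_n)+o_*(1).
\end{equation}
By \eqref{T}, the first procedure has $a=\alpha(Z_n)-\beta(Z_n)Z_n+o_*(1)$, and the second has $a=\alpha(Z_n)+o_*(1)$. Both have $\E N=n$. Propositions \ref{p31} and \ref{p21} complete the proof.
\end{proof}

\section{Maximum Likelihood with Random Sample Size}\label{s5}

We call $T$ a maximum likelihood estimator if $\sum_{i\le N}\ell_T(X_i)\ge\sum_{i\le N}\ell_\vartheta(X_i)$ for all $\vartheta\in\Theta$.

\begin{theorem}\label{t51}
Let Assumption A be satisfied with $p>d/H$. If $\E N\le n$ and $T$ is a maximum likelihood estimator, then
$$\liminf_{n\to\infty}\D_n(N,T)\ge(2^{1-H}-H/d)\,\bar\kappa .$$
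If the sample sizes are independent, then $\liminf_{n\to\infty}\D_n(N,T)\ge2^{1-H}\bar\kappa$.
\end{theorem}

\noindent
{\bf Remark:} So in these models, given Assumption B, maximum likelihood is not second order efficient under any stopping rule. Relation \eqref{ml} below is a version, for random sample sizes, of the description of the Bahadur remainder by \citet{Ki67}.

\begin{proof}[Proof of Theorem \ref{t51}]
\emph{Step 1: local averages.} Let $\nu_k^\delta(s)$ be the mean of $\nu_k$ over the ball with center $s$ and radius $\delta$. For $L\ge1$ let $\omega_L(\delta)^p$ be the supremum, over $k\le2n$ and $|s|\le L$, of the mean of $|\nu_k(u)-\nu_k(v)|^p$ over $u,v$ in this ball. Enlarge the domain of integration to $|u|\le L+1$, $|u-v|\le2\delta$. Then \eqref{mom} gives
\begin{equation}\label{osc}
\|\omega_L(\delta)\|_p\le CL^{d/p}\delta^{H-d/p},\qquad n^{-1/2}\le\delta\le1 .
\end{equation}
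For $\delta/2\le\delta'\le\delta$ and $|s|\le L$ we have $|\nu_k^{\delta'}(s)-\nu_k^\delta(s)|\le C\omega_L(\delta)$. Summation over dyadic scales yields
\begin{equation}\label{chain}
\Big\|\max_{k\le2n}\sup_{|s|\le L}|\nu_k^{\delta'}(s)-\nu_k^\delta(s)|\Big\|_p\le CL^{d/p}\delta^{H-d/p},\qquad n^{-1/2}\le\delta'\le\delta\le1 .
\end{equation}

Let $Z_n=\xi_n+o_P(1)$ be tame and put $V_n=\nu_n^\eps(Z_n)$. Splitting according to the events $L-1\le|Z_n|<L$ and using H\"older's inequality, we get $\|V_n-\nu_n^\delta(Z_n)\|_r\le C\delta^{H-d/p}$ for $\eps\le\delta\le1$. In particular $|V_n|^2$ is uniformly integrable. Apply \eqref{dec} to expressions containing $\nu_n^\delta(s)$, and then let $\delta\to0$. Since $\mathsf E|\nu_n^\delta(s)-\nu_n(s)|^2\le C\delta^{2H}$, the limits of second moments involving $V_n$ can be computed with $\nu_n(s)$ at a fixed center $s$, averaged over $\varphi$. By \eqref{pol}, $\mathsf E|\nu_n(s)-\alpha(s)|^2=\E\gamma(Z)-\kappa$. Hence
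\begin{equation}\label{V1}
\E|V_n-\alpha(Z_n)|^2\to(2^{1-H}-1)\bar\kappa,\qquad \E|V_n|^2\to2^{1-H}\bar\kappa .
\end{equation}
For later use note that $\mathsf E\,\nu_n(s)\beta(s)=\frac12\E\,Z\gamma(s+Z)$ if $d=1$. By \eqref{gauss} and \eqref{beta} we then have
\begin{equation}\label{V2}
\E\big(V_n-\beta(Z_n)Z_n\big)^2\to(2^{1-H}-2H+H)\,\bar\kappa=(2^{1-H}-H)\,\bar\kappa .
\end{equation}

\emph{Step 2: the maximizer.} We show that if $T$ is a maximum likelihood estimator and $a$ and $b$ are $O_P(1)$, then
\begin{equation}\label{ml}
a=V_n-bZ_n+o_P(1).
\end{equation}
Let $\mathcal L(u)=\sum_{i\le N}\ell_{\theta_u}(X_i)$ and $\tilde{\mathcal L}(v)=\eps^{-2}\big(\mathcal L(\xi_N+\eps v)-\mathcal L(\xi_N)\big)$. By \eqref{exp}, on every ball $|v|\le K$,
$$\nabla\tilde{\mathcal L}(v)=\nu_N(\xi_N+\eps v)-bZ_n-v+o_P(1).$$
By \eqref{osc}, the first term differs from $\nu_N^{K\eps}(\xi_N)$ by $o_P(1)$ in $L^p$ of this ball. For fixed $\delta$ we have $\nu_N^\delta(\xi_N)-\nu_n^\delta(Z_n)=o_P(1)$, by \eqref{time} and \eqref{star}. So \eqref{chain} gives $\nu_N^{K\eps}(\xi_N)=V_n+o_P(1)$. Since $p>d$ and $\tilde{\mathcal L}$ is continuous, Morrey's inequality implies
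$$\sup_{|v|\le K}\Big|\tilde{\mathcal L}(v)-v\cdot(V_n-bZ_n)+\frac{|v|^2}2\Big|=o_P(1).$$
The estimator $T$ corresponds to $v=a$. Both $a$ and $V_n-bZ_n$ are $O_P(1)$, and $K$ is arbitrary. This proves \eqref{ml}.

\emph{Step 3.} In the proof of Theorem~\ref{t32} we saw that $a$ and $b$ are $O_P(1)$ along any subsequence on which $\D_n$ is bounded above. By \eqref{ml}, the third term of \eqref{pyth} then equals $|V_n-\alpha(Z_n)|^2+o_P(1)$. By \eqref{V1} this adds $(2^{1-H}-1)\bar\kappa$ to the bounds for arbitrary and for fixed $N$. Step~4 of that proof, with the infimum for $k\ge k_0$ taken over maximum likelihood estimators, extends the latter bound to independent $N$.
\end{proof}

\section{Minimax Risk in Location and Regression Models}\label{s6}

Let $X_i=(W_i,Y_i)$ with $Y_i=W_i\cdot\theta+e_i$. The regressor $W$ is bounded and has a known law with nonsingular $\Sigma=\E WW^\top$. The location model is the case $d=1$, $W=1$. The error $e$ is independent of $W$ and has a known, positive, locally absolutely continuous density $f$. Put $\lambda=-f'/f$ and $i_f=\E\lambda(e)^2$. We consider two classes of densities.
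\begin{itemize}
\item \emph{Corners.} The error has all moments, and $\lambda$ is the sum of a bounded Lipschitz function and a non-constant step function with finitely many jumps $j_l$ at points $x_l$. Here $H=1/2$ and $k_f=\sum_lj_l^2f(x_l)$.
\item \emph{Powers.} The density is proportional to $\exp(-|x|^{H+1/2})$ with $0<H<1$. Here $k_f=f(0)\int(\lambda(x-1)-\lambda(x))^2dx$.
\end{itemize}
With $Z_1$ standard normal, let
\begin{equation}\label{kreg}
\kappa=2^{H-1}\,\E|Z_1|^{2H}\;k_f\,i_f^{-1-H}\;\E\big(W^\top\Sigma^{-1}W\big)^{1+H}.
\end{equation}

\begin{theorem}\label{t61}
In both cases Assumptions A and B hold on every open ball $\Theta$, with $I=i_f\Sigma$, with $\kappa(\theta)=\kappa$, and with every $p>2$ such that $1+p(H-1/2)>0$. Over all procedures with $\sup_\Theta\E_\theta N\le n$,
$$\inf_{(N,T)}\ \sup_{\theta\in\Theta}\ \E_\theta(T-\theta)^\top I\,(T-\theta)=\frac dn+\frac{(1-H/d)\,\kappa+o(1)}{n^{1+H}} .$$
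For independent sample sizes the same holds without the factor $1-H/d$.
\end{theorem}

\noindent
{\bf Remark:} Consider the location model with a symmetric density of the first class whose only corner is at zero. In the notation $p_0=f(0)$, $p_1=f'(0+)$ of \citet{CUB22}, we get $\kappa=4p_1^2/(\sqrt\pi\,p_0\,i_f^{3/2})$. So the coefficient $p_1$ which produces their term of order $n^{-1/2}$ also determines the unavoidable loss, and optimal stopping halves this loss.

\begin{proof}[Proof of Theorem \ref{t61}]
The score is $\psi_\theta=W\lambda(Y-W\cdot\theta)$, and (A1) is clear. Since $W$ is bounded, (A3) and (A4) with $\Gamma_\theta(h)=k_f\,\E\,WW^\top|W\cdot h|^{2H}$ follow from
\begin{align}
&\E|\lambda(e-t)-\lambda(e-t')|^j\le C|t-t'|^{1+j(H-1/2)},\qquad j=2,\,p,\label{r1}\\
&t^{-2H}\,\E\big(\lambda(e-tu)-\lambda(e-tv)\big)^2\to k_f|u-v|^{2H},\qquad t\downarrow0.\label{r2}
\end{align}
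In both cases $f$ is bounded and continuous. For corners, the difference in \eqref{r1} is bounded, and it is $O(|t-t'|)$ unless some $x_l$ lies between $e-t$ and $e-t'$. In the latter event it equals $\pm j_l+O(|t-t'|)$ for small $|t-t'|$. This gives \eqref{r1} and \eqref{r2}. For powers, $\lambda$ is homogeneous of degree $H-1/2$, and $\int|\lambda(x-1)-\lambda(x)|^jdx$ is finite because $j(3/2-H)>1$ and $1+j(H-1/2)>0$. Both relations follow by scaling and dominated convergence. Formula \eqref{kappa} now reduces to \eqref{kreg}.

For (A2) let $H'=\min(2H,1)$ and $c(t)=\E\lambda(e-t)\lambda(e)$. Then
$$2\big(c(t)-i_f\big)=\int\lambda(x)^2\big(f(x+t)-f(x)\big)dx-\E\big(\lambda(e-t)-\lambda(e)\big)^2 .$$
For $|t|\le1$ the integral is $O(|t|^{H'})$. For corners this holds because $\lambda$ is bounded and $f'$ is integrable. For powers it holds because $|f(x+t)-f(x)|\le C|t|^{H'}\sqrt{f(x)}$. With \eqref{r1} we get $|c(t)-i_f|\le C|t|^{H'}$. For $|t|>1$ the same bound follows from \eqref{r1} and the Cauchy--Schwarz inequality. Since $\E\lambda(e-t)=-\int_0^tc(s)\,ds$, both parts of (A2) follow.

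Let $\mathcal G_k$ be the event $k^{-1}\sum_{i\le k}W_iW_i^\top\ge\Sigma/2$. Its complement has probability $O(e^{-ck})$. On $\mathcal G_k$ let $\tilde\theta_k$ be the least squares estimator for the responses $Y_i-\E e$, and put $\tilde\theta_k=0$ otherwise. Rosenthal's inequality gives Assumption~B.

The minimax lower bounds follow from Theorem~\ref{t32}. For the upper bounds take the procedures of Theorem~\ref{t41}, with the start constructed in its proof. On $\mathcal G_m$ all their steps commute with translations of $\theta$, so that $N$ and $T-\theta$ are functions of the $(W_i,e_i)$ and $\upsilon$ alone. Off $\mathcal G_m$ put $T=0$, and in the two-stage procedure also $N=m$. Then $\E_\theta N$ is constant and at most $n$. The risk is constant on $\Theta$ up to $O(e^{-cn})$, and its average has increased by at most $O(e^{-cn})$. The theorem follows.
\end{proof}

\section{Sample Median with Optimal Random Sample Size}\label{s7}

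Let the observations have density $e^{-|x-\theta|}/2$, $\theta\in\R$. Then $\psi_\theta(x)=\operatorname{sgn}(x-\theta)$, $d=I=1$, $H=1/2$, $k_f=2$ and $\kappa=2/\sqrt\pi$. With the start $\hat\theta=M_m$, the statistics of Section~\ref{s4} become
\begin{align*}
\mathsf J_m&=2\sqrt n\,\sum\nolimits_{i\le m}\varphi\big(\sqrt n\,(X_i-M_m)\big),\\
\mathsf T_k&=M_m+\frac1n\sum\nolimits_{i\le k}\big(2\Phi(\sqrt n\,(X_i-M_m))-1\big),
\end{align*}
where $\Phi$ is the standard normal distribution function. Let $N^*$ be given by \eqref{N}.

\begin{theorem}\label{t71}
In the Laplace location model, the procedures
$$(n,M_n),\qquad(n,\mathsf T_n),\qquad(N^*,M_{N^*}),\qquad(N^*,\mathsf T_{N^*})$$
have, for every $\theta$, mean sample size $n$ and mean squared error \eqref{lap} with
$$c=2\sqrt2,\qquad c=2,\qquad c=2\sqrt2-1,\qquad c=1,$$
respectively. Among procedures with $\sup_\theta\E_\theta N\le n$, each of them is minimax up to $o(n^{-3/2})$ in the corresponding class listed after \eqref{lap}.
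\end{theorem}

\begin{proof}[Proof of Theorem \ref{t71}]
The median is a maximum likelihood estimator, and Assumption~A holds with every $p>2$. So the four lower bounds follow from Theorems \ref{t32} and~\ref{t51}. The four procedures commute with translations. Hence their risks and mean sample sizes do not depend on $\theta$ and equal their averages over $q$.

Put $U_k=\sqrt n(M_k-\theta)$. If $M_k>\theta+t$ with $t>0$, then $S_k(\theta+t)\ge0$. The maximal inequality for the exponential martingale of this random walk gives
$$\PP\Big(\sup_{k\ge n/2}|M_k-\theta|>t\Big)\le2\big(1-(1-e^{-t})^2\big)^{n/4}\le2e^{-cn\min(t,t^2)} .$$
So $\sup_{k\ge n/2}|U_k|$ is tame. Next, for $L\ge1$ and every $j\ge2$,
$$\Big\|\max_{k\le2n}\sup_{|u|\le L}|\nu_k(u)|\Big\|_j\le C_j\sqrt L .$$
To see this, apply Doob's inequality in $k$ and symmetrize. Given the observations, the symmetrized process on each side of $u=0$ is $2n^{-1/4}$ times a simple random walk. Its number of steps is binomial with mean at most $L\sqrt n$, and the inequalities of Doob and Khinchin give the bound. By H\"older's inequality the last two displays show that $\nu_k(U_k)$ is tame for every random index $k\in[n/2,2n]$.

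Almost surely $S_k(M_k)=0$, both for odd and for even $k$. So \eqref{exp} gives
\begin{equation}\label{med}
U_k-\xi_k=(1-k/n)U_k+\eps\,\nu_k(U_k)+(k/n)\rho(U_k).
\end{equation}
For $k=m$ this shows that $M_m$ is an efficient start. Theorem~\ref{t41} now gives the constants $2$ and $1$.

For the two medians use \eqref{med} with $k=n$ and $k=N^*$. In the first case $b=0$, and in the second $b$ satisfies \eqref{bstar}. In both cases $a=\nu_k(U_k)-bU_k+o_*(1)$ is bounded in $L^j$ for some $j>2$. So \eqref{ml} applies and holds in $L^2$. By \eqref{V1} and \eqref{V2}, $\E a^2$ tends to $\sqrt2\,\kappa$ in the first case and to $(\sqrt2-1/2)\kappa$ in the second. Proposition~\ref{p31} gives the constants $2\sqrt2$ and $2\sqrt2-1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akahira and Takeuchi(1989)]{AT89}
M.~Akahira and K.~Takeuchi. Third order asymptotic efficiency of the sequential maximum likelihood estimation procedure. \emph{Sequential Anal.} \textbf{8}, 333--359 (1989).

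\bibitem[Akahira and Takeuchi(1990)]{AT90}
M.~Akahira and K.~Takeuchi. Loss of information associated with the order statistics and related estimators in the double exponential distribution case. \emph{Austral. J. Statist.} \textbf{32}, 281--291 (1990).

\bibitem[Akahira and Takeuchi(1995)]{AT95}
M.~Akahira and K.~Takeuchi. \emph{Non-Regular Statistical Estimation}. Lecture Notes in Statistics 107, Springer (1995).

\bibitem[Bening(2020)]{Be20}
V.~E. Bening. On risks of estimates based on random-size samples. \emph{Moscow Univ. Comput. Math. Cybernet.} \textbf{44}, 16--26 (2020).

\bibitem[Burnashev(1982)]{Bu82}
M.~V. Burnashev. Investigation of second order properties of statistical estimators in a scheme of independent observations. \emph{Math. USSR-Izv.} \textbf{18}, 439--467 (1982).

\bibitem[Burnashev(1997)]{Bu97}
M.~V. Burnashev. Asymptotic expansions for median estimate of a parameter. \emph{Theory Probab. Appl.} \textbf{41}, 632--645 (1997).

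\bibitem[Christoph et~al.(2022)]{CUB22}
G.~Christoph, V.~V. Ulyanov and V.~E. Bening. Second order expansions for sample median with random sample size. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{19}, 339--365 (2022). First version on arXiv, May 2019.

\bibitem[Efron(1975)]{Ef75}
B.~Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} \textbf{3}, 1189--1242 (1975).

\bibitem[Falk(1984)]{Fa84}
M.~Falk. Relative deficiency of kernel type estimators of quantiles. \emph{Ann. Statist.} \textbf{12}, 261--268 (1984).

\bibitem[Fisher(1925)]{Fi25}
R.~A. Fisher. Theory of statistical estimation. \emph{Proc. Cambridge Philos. Soc.} \textbf{22}, 700--725 (1925).

\bibitem[Fisher(1934)]{Fi34}
R.~A. Fisher. Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. London Ser. A} \textbf{144}, 285--307 (1934).

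\bibitem[Gill and Levit(1995)]{GL95}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79 (1995).

\bibitem[Gnedenko(1989)]{Gn89}
B.~V. Gnedenko. Estimating the unknown parameters of a distribution with a random number of independent observations (in Russian). \emph{Trudy Tbiliss. Mat. Inst. Razmadze} \textbf{92}, 146--150 (1989).

\bibitem[Grambsch(1983)]{Gr83}
P.~Grambsch. Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator. \emph{Ann. Statist.} \textbf{11}, 68--77 (1983).

\bibitem[Hodges and Lehmann(1970)]{HL70}
J.~L. Hodges and E.~L. Lehmann. Deficiency. \emph{Ann. Math. Statist.} \textbf{41}, 783--801 (1970).

\bibitem[Kiefer(1967)]{Ki67}
J.~Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} \textbf{38}, 1323--1342 (1967).

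\bibitem[Rao(1961)]{Ra61}
C.~R. Rao. Asymptotic efficiency and limiting information. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 531--545 (1961).

\bibitem[Sugiura and Naing(1989)]{SN89}
N.~Sugiura and M.~T. Naing. Improved estimators for the location of double exponential distribution. \emph{Comm. Statist. Theory Methods} \textbf{18}, 541--554 (1989).

\bibitem[Wolfowitz(1947)]{Wo47}
J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} \textbf{18}, 215--230 (1947).

\end{thebibliography}

\end{document}
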